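# On Computing the Robust Bayes Accuracy of Two-Variable Markov Logic Networks: An Unconditional Lower Bound for Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation (TV) distance between two distributions determines the Bayes accuracy for telling them apart. Xiong et al. (2026) showed that, for fixed two-variable Markov Logic Networks (MLNs), it can be computed in time polynomial in the domain size $n$. We show that this tractability can be lost once an adversary may flip a single ground atom of the test example. For every $c$, we construct three fixed two-variable MLNs, with quantifiers and equality, whose robust Bayes accuracy no deterministic algorithm computes exactly in time $O(2^{cn^2})$. The bound needs no complexity assumption. For randomized classifiers, grounding matches it up to the constant in the exponent. For deterministic classifiers and MLNs with counting quantifiers, even a suitable inverse-polynomial additive error requires deterministic time $2^{n^{\Omega(1)}}$. With two classes, the robust Bayes accuracy and the Hamming–Wasserstein distance are computable in polynomial space, and computing them exactly can be hard for all unary PSPACE languages. Tractability survives for randomized classifiers if the formulas are quantifier-free and the adversary edits only one edge.

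**Keywords:** Markov Logic Networks, Lifted Inference, Robust Bayes Accuracy, Wasserstein Distance, Lower Bounds

## 1. Introduction

Lifted inference exploits the symmetry of a relational model to sum over exponentially many interpretations in polynomial time. Xiong et al. (2026) used it to compare models. They proved that the TV distance between two-variable MLNs is domain-liftable, and their argument covers distances of the form $\sum_I f(D_1(I),D_2(I))$. This gave them graph classification benchmarks whose Bayes accuracy is known exactly. Their hardness result needs three variables.

All these quantities compare the distributions at one interpretation at a time. Other common quantities also take into account which interpretations are close. The Wasserstein distance measures how many atoms must be changed to turn one distribution into the other. The robust Bayes accuracy is the best accuracy attainable when test examples may be slightly corrupted. This leads to the question: *Does liftability extend to comparisons that involve neighbouring interpretations?*

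In this paper, we answer the question negatively for the smallest corruption, the flip of one ground atom. The formulas are fixed throughout, and the only input is the domain size in unary.

Our main result concerns three classes. For every $c$, there are three two-variable MLNs whose robust Bayes accuracy cannot be computed exactly in deterministic time $O(2^{cn^2})$ (Corollary 9). Their partition functions, their TV distances and their ordinary Bayes accuracy are all computable in polynomial time. For randomized classifiers, the fully grounded linear program takes time $2^{O(n^2)}$, so in the worst case lifting can improve only the constant in the exponent. For deterministic classifiers, and with counting quantifiers, we also prove an unconditional bound at inverse-polynomial additive error (Corollary 13).

For two classes, we show that the exact robust Bayes accuracy and the exact Wasserstein distance capture polynomial space on unary inputs (Theorems 3 and 10). The Wasserstein distance with two variables is therefore at least as hard as the TV distance with any number of variables.

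The proofs rest on one observation. Two variables suffice to describe a single step of a computation, and an optimal classifier has to make consistent decisions along arbitrarily long chains of neighbouring interpretations. We arrange these chains so that they first construct a linear order and then run a Turing machine on it.

Finally, we show that the benchmark of Xiong et al. does extend to an adversary who edits only one edge (Proposition 14).

## 2. Related Work

Exact TV distance is #P-hard for product distributions given as input (Bhattacharyya et al., 2023). Optimal transport is #P-hard when one of the two distributions is a product (Taşkesen et al., 2023), and a causal variant is PSPACE-complete for distributions given by programs (Ben Daniel, 2026). These reductions write an instance into the description of the distributions, which is impossible when the model is fixed.

Lower bounds for fixed relational models rest on assumptions such as $\mathsf E\ne\mathsf{NE}$ (Jaeger, 2015) or $\#\mathsf P_1\not\subseteq\mathsf{FP}$ (Beame et al., 2015; Xiong et al., 2026). The same holds for recent results on extensions of two-variable logic (Kuželka, 2026; Tóth et al., 2026). Hardness for exponential-time classes is known when the model is part of the input (Cozman and Mauá, 2018). We know of no earlier unconditional superpolynomial bound for fixed two-variable MLNs and a unary domain size.

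The two-class robust Bayes accuracy was characterized through optimal transport by Bhagoji et al. (2019) and Pydi and Jog (2020). With more classes, it is the value of a linear program for randomized classifiers (Dai et al., 2023; García Trillos et al., 2023), and of an independent set problem for deterministic ones (Dai et al., 2023). We use these formulations.

We also borrow several ideas. Succinct descriptions raise complexity by an exponential (Papadimitriou and Yannakakis, 1986). Single-bit changes among the solutions of a formula can simulate polynomial space (Gopalan et al., 2009). Three labels suffice to make cut problems NP-hard (Dahlhaus et al., 1994) and their relaxations as hard as linear programming (Průša and Werner, 2017), and Lemma 6 is a gadget of this kind. Lemma 11 adapts the routing of probabilistically checkable proofs (Polishchuk and Spielman, 1994; Dinur and Meir, 2011). Our contribution is to realize these mechanisms with fixed liftable sentences.

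## 3. Background

### 3.1. Markov Logic Networks and Domain-Liftability

We use first-order logic without constants or function symbols, with predicates of arity at most two, over the domain $[n]$. We write $\mathbf{FO}^2$ for the two-variable fragment with equality and $\mathbf C^2$ for its extension by counting quantifiers. If $\psi$ has one free variable, then $\exists^{=1}x\,\psi(x)$ is expressible in $\mathbf{FO}^2$ as $\exists x\forall y\,(\psi(y)\leftrightarrow y=x)$.

An MLN (Richardson and Domingos, 2006) is a finite set of weighted formulas $(\alpha,\varpi)$. An interpretation that satisfies the formulas of infinite weight has probability proportional to $\prod e^{\varpi\, n(\alpha,I)}$. The product is over the finite weights, and $n(\alpha,I)$ counts true groundings. We assume that each finite $e^\varpi$ is rational. We identify a satisfiable sentence $\phi$ with the MLN $\{(\phi,\infty)\}$, which is uniform on the models of $\phi$.

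A quantity is *domain-liftable* if it can be computed in time polynomial in $n$. The model count $\mathsf{FOMC}(\phi,n)$ is domain-liftable for every $\mathbf C^2$ sentence (Beame et al., 2015; Kuželka, 2021). So is the TV distance between two $\mathbf C^2$ MLNs (Xiong et al., 2026).

### 3.2. Robust Bayes Accuracy and Wasserstein Distance

Let $d_H(I,J)$ be the number of ground atoms on which $I$ and $J$ differ, and let $B(I)=\{J: d_H(I,J)\le1\}$. Consider $k$ equally likely classes with distributions $D_1,\dots,D_k$ over a common vocabulary.

**Definition 1 (Robust Bayes Accuracy)** *A classifier $h$ assigns a probability vector $h(J)\in\mathbb R^k$ to every interpretation $J$. It is deterministic if its values are among the unit vectors $e_1,\dots,e_k$. Its robust accuracy is*
$$\frac1k\sum_{i=1}^k\sum_I D_i(I)\min_{J\in B(I)}h_i(J).$$
*We write $\mathsf{Acc}^{\rm rand}$ for the maximum over all classifiers, and $\mathsf{Acc}^{\rm det}$ for the maximum over deterministic ones.*

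Replacing $B(I)$ by $\{I\}$ gives the ordinary Bayes accuracy. Our hard instances consist of sentences with a common number $Z$ of models. Their ordinary Bayes accuracy is $\mathsf{FOMC}(\phi_1\vee\dots\vee\phi_k,n)/(kZ)$, which is domain-liftable.

**Definition 2 (Wasserstein Distance)** *$W(D_1,D_2)$ is the minimum of $\mathbb E[d_H(I,J)]$ over all couplings of $I\sim D_1$ and $J\sim D_2$.*

Replacing $d_H(I,J)$ by $\mathbb 1[I\ne J]$ gives the TV distance.

### 3.3. Unary Languages

In analogy with $\#\mathsf P_1$, let $\mathsf{PSPACE}_1$, $\mathsf{EXP}_1$ and $\mathsf{NEXP}_1$ consist of the unary languages in the respective classes. We need two standard facts, in which $\langle\cdot\rangle$ denotes Cantor's tupling.

First, for every integer $c$ some unary language lies in $\mathsf{DTIME}(2^{O(n^2)})$ but not in $\mathsf{DTIME}(2^{cn^2})$. On input $1^n$ with $n=\langle e,s\rangle$, run machine $e$ on $1^n$ for $2^{(c+1)n^2}$ steps and give the opposite answer.

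Second, the three classes have complete languages under polynomial-time reductions, lying in $\mathsf{DSPACE}(n^2)$, $\mathsf{DTIME}(2^{O(n)})$ and $\mathsf{NTIME}(2^{O(n)})$ respectively. For $n=\langle e,t,s\rangle$, ask whether machine $e$ accepts $1^t$ in space $s$, or in $2^s$ steps.

## 4. A Reduction to Linear Programming and Matching

We begin with the upper bounds obtained by grounding.

**Theorem 3** *Fix $k$ MLNs. Then $\mathsf{Acc}^{\rm rand}$ is computable in time $2^{O(n^2)}$. For any polynomial-time computable rational $\theta(n)$, the condition $\mathsf{Acc}^{\rm det}\ge\theta(n)$ is decidable in $\mathsf{NTIME}(2^{O(n^2)})$. If $k=2$, then $\mathsf{Acc}^{\rm rand}=\mathsf{Acc}^{\rm det}$, and both this value and $W$ are computable in polynomial space.*

**Proof** There are $2^{O(n^2)}$ interpretations. Their probabilities have a common denominator $N\le2^{\mathrm{poly}(n)}$ and are computable in polynomial space. Introducing a variable for each minimum in Definition 1 gives a linear program of size $2^{O(n^2)}$. A deterministic classifier can be guessed and evaluated within the same bound.

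Let $k=2$. Predicting class 1 exactly when $h_1(J)$ exceeds a uniformly random threshold preserves the robust accuracy in expectation. Hence the two optima agree.

Form a bipartite graph with $ND_1(I)$ copies of each $I$ on the left and $ND_2(I)$ copies on the right. Join two copies when their balls meet, that is, when their distance is at most 2. A deterministic classifier can be robustly correct on a set of copies exactly when that set is independent. If $\nu$ is the size of a maximum matching, König's theorem gives
$$\mathsf{Acc}^{\rm det}=1-\frac{\nu}{2N}.\tag{1}$$

Now take the complete bipartite graph on the same vertices. The minimum weight of a perfect matching is $N-\nu$ for the weights $\mathbb 1[d_H>2]$. By Birkhoff's theorem, it is $NW$ for the weights $d_H$.

Bipartite perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth (Fenner et al., 2016). So does its minimum-weight version with polynomially bounded weights, by placing the given weights on a higher scale than the isolating ones. These circuits can be evaluated in space polylogarithmic in $N$. We recompute entries of the graph when needed, so the total space is polynomial in $n$. ■

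## 5. Hardness Results

### 5.1. Implication Systems

All our reductions pass through one constraint problem.

**Definition 4** *A $k$-system consists of a finite vertex set $V$, disjoint root sets $R_1,\dots,R_k\subseteq V$ of a common size $s\ge1$, and arc relations $\to_1,\dots,\to_k$ on $V$. An assignment $g$ maps vertices to probability vectors in $\mathbb R^k$, and it is integral if these are unit vectors. It is a solution if it satisfies the constraints*
$$g(u)=e_i\quad\text{for }u\in R_i,\qquad\qquad g_i(u)\le g_i(v)\quad\text{for }u\to_i v.$$

Let $\mathcal F$ be $\mathbf{FO}^2$ or $\mathbf C^2$. A family $(\mathcal S_n)$ of systems is *$\mathcal F$-definable* if its vertex set and root sets are the models over $[n]$ of fixed $\mathcal F$-sentences in a vocabulary $\tau$, and each arc relation is defined by a fixed $\mathcal F$-sentence in two copies of $\tau$. The family is *local* if, for some constant $d$, the two ends of every arc agree on all binary atoms and differ in at most $d$ other atoms.

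**Lemma 5** *For every $\mathcal F$-definable family of $k$-systems, $k\ge2$, there are $\mathcal F$-sentences $\phi_1,\dots,\phi_k$ with a common number $Z$ of models such that the following holds for $\theta=(Z+(k-1)s)/(kZ)$.*

*(a) $\mathsf{Acc}^{\rm rand}\le\theta$, with equality exactly when $\mathcal S_n$ has a solution. Moreover, $\mathsf{Acc}^{\rm det}=\theta$ exactly when $\mathcal S_n$ has an integral solution.*

*(b) If $\mathcal F=\mathbf C^2$ and the family is local, the sentences can be chosen with a further property. For $n\ge2$, if every integral assignment violates at least $\gamma|V|$ constraints, then $\mathsf{Acc}^{\rm det}\le\theta-\gamma/n^{O(1)}$.*

Since $Z$ and $s$ are model counts, $\theta$ is computable in polynomial time.

**Proof** *The graph.* A *node* is an interpretation of four copies of $\tau$ and of some nullary control predicates, of one of the forms below. Here $u,v\in V$, and each star is an arbitrary $\tau$-interpretation. Every node has a list of classes, and nodes with the full list belong to the cluster of a vertex.

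| True control predicates | Four copies | Condition | List | Cluster |
|---|---|---|---|---|
| none | $(u,u,u,u)$ | | $[k]$ | $u$ |
| left | $(u,u,*,*)$ | | $[k]$ | $u$ |
| right | $(*,*,v,v)$ | | $[k]$ | $v$ |
| left, arc$_i$ | $(u,u,v,v)$ | $u\to_i v$ | $[k]\setminus\{i\}$ | none |
| left, arc$_i$, right | $(u,u,v,v)$ | $u\to_i v$ | $\{i\}$ | none |
| arc$_i$, right | $(u,u,v,v)$ | $u\to_i v$ | $[k]$ | $v$ |
| root | $(u,u,u,u)$ | $u\in R_i$ | $\{i\}$ | none |

Join two nodes if their Hamming distance is 1. All unstarred entries are duplicated, so an edge changes either a starred entry or one control predicate. The table therefore gives the following description.

- Each cluster is connected, since starred entries can be reset one atom at a time.
- Each arc $u\to_i v$ gives a path $I,p,q,J$ from the cluster of $u$ to that of $v$. Here $p$ and $q$ are its nodes in the fourth and fifth rows.
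- Each root gives a leaf attached to its cluster.
- All other edges lie within clusters.

Partition the nodes into *groups*, consisting of the pairs $\{p,q\}$ and singletons for all other nodes. Let $X_i$ be the set of nodes whose list contains $i$. Every group other than a root leaf contains exactly one member of each $X_i$. Thus the sets $X_i$ have a common size $Z$, and there are $Z+(k-1)s$ groups.

*The sentences.* Double the vocabulary once more, and let $\phi_i$ have the models $(I,I)$ with $I\in X_i$. Equality of two copies of a predicate is expressible with two variables, so $\phi_i\in\mathcal F$.

Write $|a|$ for the sum of the coordinates of $a$, and $\vee$ for the coordinatewise maximum. We claim that $kZ\cdot\mathsf{Acc}^{\rm rand}$ is the maximum of $\sum_I|a_I|$ over vectors $a_I\ge0$, supported on the list of $I$, such that
$$|a_I\vee a_J|\le1\quad\text{for all nodes with }d_H(I,J)\le1.\tag{2}$$

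Given $h$, for each $i$ in the list of $I$ let $a_{I,i}$ be the minimum of $h_i$ on $B((I,I))$. If $d_H(I,J)\le1$, then $(I,J)$ lies in both balls, so $h(I,J)$ dominates $a_I\vee a_J$. This gives (2).

Conversely, an interpretation $(I,J)$ lies in $B((K,K))$ only if $K\in\{I,J\}$ and $d_H(I,J)\le1$. By (2), we can choose a probability vector $h(I,J)$ that dominates $a_K$ for every such node $K$. The same argument identifies $kZ\cdot\mathsf{Acc}^{\rm det}$ with the maximum over integral vectors.

*Part (a).* By (2), each group contributes at most 1, so $\mathsf{Acc}^{\rm rand}\le\theta$. Suppose that every group contributes exactly 1. If $|a_I|=1$, then (2) forces $a_J\le a_I$ for every neighbour $J$. Hence all nodes in the cluster of $u$ carry one probability vector $g(u)$. The root leaves force $g(u)=e_i$ on $R_i$. For an arc $u\to_i v$, we have $a_p\le g(u)$ and $a_q\le g(v)$, so
$$1=|a_p|+|a_q|\le 1-g_i(u)+g_i(v).$$
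Thus $g$ is a solution.

Conversely, let $g$ be a solution. Put $g(u)$ on the cluster of $u$, and $e_i$ on the leaves of the roots in $R_i$. For an arc $u\to_i v$, put $a_q=g_i(u)e_i$ and $a_p=g(u)-a_q$. Then (2) holds and every group contributes 1. Both directions preserve integrality.

*Part (b).* Require each starred entry to agree with the unstarred entry of its row on all binary atoms, and to differ from it in at most $d$ other atoms. This is expressible in $\mathbf C^2$. The description of the graph remains valid, and hence so does (a). Now $Z\le n^{O(1)}|V|$, and each vertex occurs in $n^{O(1)}$ constraints.

Take an optimal integral $a$, and let $m$ be the number of groups that contribute 0. Then $\mathsf{Acc}^{\rm det}=\theta-m/(kZ)$. Define $g(u)$ as above if the cluster of $u$ contains no such group, and put $g(u)=e_1$ otherwise. A constraint can fail only if its own group, or a group in the cluster of one of its vertices, contributes 0. Hence $\gamma|V|\le m\,n^{O(1)}$, and (b) follows. ■

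With three classes, implication systems express clauses.

**Lemma 6** *Let $F$ be a CNF formula with at most three literals per clause. There is a 3-system with one vertex per variable, and a bounded number of further vertices and arcs per clause, that has an integral solution exactly when $F$ is satisfiable. If $F$ is Horn and unsatisfiable, the system has no solution at all.*

**Proof** Take single roots $r_1,r_2,r_3$. We first express $g_i(u)\le g_j(v)$ for $i\ne j$. Let $l$ be the third index, and add vertices $a,b$ with the arcs
$$u\to_i a,\qquad b\to_l a,\qquad b\to_i r_j,\qquad b\to_j v.$$
These force $g_i(b)=0$ and $g_l(b)\le g_l(a)\le1-g_i(u)$. Hence $g_j(v)\ge g_j(b)\ge g_i(u)$. Conversely, if $t=g_i(u)\le g_j(v)$, the arcs are satisfied by $g(a)=te_i+(1-t)e_l$ and $g(b)=te_j+(1-t)e_l$.

For a variable $z$, give the literal $z$ the value $g_1(z)$ and the literal $\neg z$ the value $g_2(z)$. For each clause add a vertex $c$. Require $g_j(c)$ to be at most the value of the $j$-th literal, or at most $g_2(r_1)=0$ if there is no $j$-th literal. These requirements can be met exactly when the values of the literals sum to at least 1.

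A satisfying assignment thus gives an integral solution. Conversely, declare $z$ true when $g(z)=e_1$. If $g$ is integral, each clause has a literal of value 1, and that literal is true. If $F$ is Horn and $g$ is any solution, consider a clause whose negative literals are all false. They have value 0, so the clause has a positive literal of value 1, which is true. ■

Next we show that a large class of systems can be made definable.

**Lemma 7** *Let $\mathcal T_n$ be a $k$-system on the vertex set $\Sigma^{n\times n}$, for a fixed alphabet $\Sigma\supseteq[k]$, whose only $j$-th root $r_j$ is the constant array $j$. Suppose that its arc relations are in nondeterministic space $O(n^2)$. Then there is an $\mathbf{FO}^2$-definable family $(\mathcal S_n)$ with $s=1$ such that $\mathcal S_n$ has a solution exactly when $\mathcal T_n$ does. The same holds for integral solutions.*

**Proof** For each $i$, fix a nondeterministic machine $M_i$ with one head on an $n\times n$ board, such that $M_i$ started on $u$ can reach its final state with board $v$ exactly when $u\to_i v$. It guesses $v$ on a second track, verifies the arc, and erases everything else. A large enough board alphabet provides the required space.

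The vertices of $\mathcal S_n$ are all interpretations of the following vocabulary: unary predicates $\mathit{In},\mathit{Last},\mathit{Row},\mathit{Col}$; a binary predicate $S$; a binary predicate $T_\sigma$ for each board symbol $\sigma$; and nullary *mode* predicates. The modes are $\mathsf{build}_1,\dots,\mathsf{build}_k$, $\mathsf{rest}$, and the states of the machines. An interpretation is in a mode if that is its only true nullary predicate.

Call $S$ *valid* if it is the successor relation of a linear order on $[n]$. For valid $S$, let $[S,u]$ be the interpretation in mode $\mathsf{rest}$ that stores the array $u$ in the predicates $T_\sigma$ and has empty unary predicates. A machine configuration $C$ is stored similarly as $[S,C]$, with its state as the mode and its head given by singletons $\mathit{Row}$ and $\mathit{Col}$.

The $j$-th root is in mode $\mathsf{build}_j$, with all other predicates empty. There are three kinds of arcs.

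1. Within mode $\mathsf{build}_j$, an arc $\to_j$ adds exactly one new element $z$ to $\mathit{In}$, adds $\mathit{Last}\times\{z\}$ to $S$, and sets $\mathit{Last}=\{z\}$.
2. From mode $\mathsf{build}_j$ with $\mathit{In}=[n]$, an arc $\to_j$ leads to $[S,r_j]$. Since $r_j$ is constant, this target makes sense for every $S$.
3. Arcs $\to_i$ lead from $[S,u]$ to the initial configuration of $M_i$ on $u$, from each configuration of $M_i$ to its successors, and from each final configuration with board $v$ to $[S,v]$.

All three kinds are definable in $\mathbf{FO}^2$. Use primes for the target of an arc. For the first kind, put $\mathit{New}(x)=\mathit{In}'(x)\wedge\neg\mathit{In}(x)$. We require $\mathit{In}\subseteq\mathit{In}'$, $\exists^{=1}x\,\mathit{New}(x)$, $\mathit{Last}'=\mathit{New}$, and
$$\forall x\forall y\,\big(S'(x,y)\leftrightarrow S(x,y)\vee(\mathit{Last}(x)\wedge\mathit{New}(y))\big).$$
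The second kind is immediate. For the third, the head reads $\sigma$ if $\exists x\exists y\,(\mathit{Row}(x)\wedge\mathit{Col}(y)\wedge T_\sigma(x,y))$. Writing changes the board only where $\mathit{Row}(x)\wedge\mathit{Col}(y)$ holds. A move to the right is
$$\forall y\,\big(\mathit{Col}'(y)\leftrightarrow\exists x\,(\mathit{Col}(x)\wedge S(x,y))\big).$$
The other moves are symmetric, and a border is recognized by a missing $S$-neighbour. We also require both ends to be well formed, with one symbol per cell and the prescribed singletons and empty predicates.

For valid $S$, these formulas define exactly the intended arcs. For invalid $S$, we use only that arcs of the third kind preserve $S$ and avoid the build modes.

Let $g$ solve $\mathcal S_n$, and fix a valid $S$. A $\to_j$-path leads from the $j$-th root to $[S,r_j]$. Every arc $u\to_i v$ of $\mathcal T_n$ gives a $\to_i$-path from $[S,u]$ to $[S,v]$. Hence $u\mapsto g([S,u])$ solves $\mathcal T_n$.

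Conversely, let $f$ solve $\mathcal T_n$. Write $e_i(t)=te_i+(1-t)e_{i+1}$, with indices modulo $k$, and define $g$ as follows.

- A vertex in mode $\mathsf{build}_j$ gets $e_j(1)$ if it is reachable from the $j$-th root, and $e_j(0)$ otherwise.
- For valid $S$, the vertex $[S,u]$ gets $f(u)$.
- For valid $S$ and a configuration $C$ of $M_i$, the vertex $[S,C]$ gets $e_i(t)$. Here $t$ is the maximum of $f_i(u)$ over the inputs $u$ on which $M_i$ can reach $C$, or $0$ if there are none.
- Every other vertex gets $e_1$.

An arc leaving an unreachable build vertex is satisfied because its source has value 0 in the relevant coordinate. At a reachable build vertex, induction shows that $S$ is the successor relation of an order on $\mathit{In}$ that ends in $\mathit{Last}$. Its arcs therefore lead to reachable build vertices or to $[S,r_j]$ with $S$ valid, and these have value $e_j$.

Arcs of the third kind with invalid $S$ have $e_1$ at both ends. For valid $S$, the arcs into configurations are satisfied by the choice of $t$. If $M_i$ reaches a final configuration with board $v$ from $u$, then $f_i(u)\le f_i(v)$, so the remaining arcs are satisfied too. Both directions preserve integrality. ■

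### 5.2. Three Classes

**Theorem 8** *For every unary language $U\in\mathsf{NTIME}(2^{O(n^2)})$, there are three $\mathbf{FO}^2$ sentences and a polynomial-time computable $\theta(n)\ge\mathsf{Acc}^{\rm rand}$ such that*
$$1^n\in U\iff\mathsf{Acc}^{\rm det}=\theta(n).$$
*If $U\in\mathsf{DTIME}(2^{O(n^2)})$, the sentences can be chosen so that this is also equivalent to $\mathsf{Acc}^{\rm rand}=\theta(n)$.*

**Proof** The Cook–Levin construction gives a formula $F_n$, with at most three literals per clause, that is satisfiable exactly when $1^n\in U$. Its variables and clauses have names of $O(n^2)$ bits, and the literals of a clause are computable from its name in space $O(n^2)$.

For a deterministic machine, $F_n$ can be taken to be Horn (Jones and Laaser, 1976). Its clauses assert the first row of the tableau, derive each cell from the preceding row, and forbid the rejecting state. Longer implications are split with auxiliary variables.

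Apply Lemma 6 to $F_n$. For a large enough alphabet, the vertices can be named by $n\times n$ arrays, with unused arrays left isolated. The arcs are decidable in space $O(n^2)$. Lemma 7 and Lemma 5(a) complete the proof. ■

By Theorem 3 and Section 3.3, the threshold problem can therefore be $\mathsf{NEXP}_1$-complete for deterministic classifiers and $\mathsf{EXP}_1$-complete for randomized ones. Our main lower bound follows.

**Corollary 9** *For every $c$, there are three $\mathbf{FO}^2$ MLNs for which no deterministic algorithm computes $\mathsf{Acc}^{\rm rand}$, or $\mathsf{Acc}^{\rm det}$, exactly in time $O(2^{cn^2})$.*

**Proof** We may assume that $c$ is a positive integer. Apply Theorem 8 to a unary language in $\mathsf{DTIME}(2^{O(n^2)})$ that is not in $\mathsf{DTIME}(2^{(c+1)n^2})$. Running such an algorithm and comparing its output with $\theta(n)$ would decide the language within the excluded time. ■

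### 5.3. Two Classes and the Wasserstein Distance

**Theorem 10** *Let $U$ be a unary language in $\mathsf{NSPACE}(n^2)$.*

*(a) There are two $\mathbf{FO}^2$ sentences whose robust Bayes accuracy is $1/2$ if $1^n\in U$, and larger otherwise.*

*(b) There are two $\mathbf{FO}^2$ sentences whose TV distance is always $1$, and whose Wasserstein distance is $1$ if $1^n\in U$ and larger otherwise.*

*In particular, both equality tests can be $\mathsf{PSPACE}_1$-complete.*

**Proof** (a) Let $\mathcal T_n$ be the 2-system with the single arc $r_1\to_1r_2$ if $1^n\in U$, and with no arcs otherwise. It is solvable exactly when $1^n\notin U$. Apply Lemmas 7 and 5. The accuracy is a multiple of $1/(2Z)$ between $1/2$ and $\theta=(Z+1)/(2Z)$, which proves (a).

(b) Let $X_1,X_2$ be the sets of nodes used in (a). Let $H$ be the bipartite graph that joins $I\in X_1$ to $J\in X_2$ when $d_H(I,J)\le1$. By (1) with $N=Z$, the graph $H$ has a perfect matching exactly when $1^n\in U$.

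Let $E=\{(I,J)\in X_1\times X_2: d_H(I,J)=1\}$. Using one further nullary predicate, define
$$Y_1=\{(I,I,0):I\in X_1\}\cup\{(I,J,1):(I,J)\in E\},$$
$$Y_2=\{(J,J,1):J\in X_2\}\cup\{(I,J,0):(I,J)\in E\}.$$
These sets are $\mathbf{FO}^2$-definable, because two binary relations differ in exactly one pair if and only if they differ in exactly one row and in exactly one column. The sets are disjoint and have equal size. Their uniform distributions thus have TV distance 1 and $W\ge1$. By Birkhoff's theorem, $W=1$ exactly when $Y_1$ and $Y_2$ have a perfect matching at distance 1.

The pairs at distance 1 have the following forms:

- $(K,K,0)$ and $(K,K,1)$, for $K\in X_1\cap X_2$;
- $(I,J,1)$ and $(I,J,0)$, for $(I,J)\in E$;
- $(K,K,0)$ and $(I,J,0)$, for $(I,J)\in E$ and $K\in\{I,J\}\cap X_1$;
- $(I,J,1)$ and $(K',K',1)$, for $(I,J)\in E$ and $K'\in\{I,J\}\cap X_2$.

A perfect matching of $H$ gives one of $Y_1$ and $Y_2$. Use the first form for matched equal nodes, the last two forms for matched members of $E$, and the second form for the rest of $E$.

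Conversely, take a perfect matching of $Y_1$ and $Y_2$. For each $(I,J)\in E$, the points $(I,J,0)$ and $(I,J,1)$ are matched either to each other or to some $(K,K,0)$ and $(K',K',1)$. In the latter case $d_H(K,K')\le1$, and we pair $K$ with $K'$. Together with the pairs of the first form, this is a perfect matching of $H$. ■

### 5.4. Approximation

The differences used so far are exponentially small. To make them inverse polynomial, we need a constraint problem with a gap whose checks follow the edges of a hypercube. We use three published results.

- Every NEXP language has a polynomial-time randomized verifier that makes nonadaptive queries to a proof $\Pi:\{0,1\}^m\to\{0,1\}$, with $m$ polynomial. Members have a proof that is always accepted. For non-members, every proof is accepted with probability at most $1/4$ (Babai et al., 1991).
- There are constants $\alpha,\delta_0>0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge\alpha d^3$, and let $\delta\le\delta_0$. If the restriction of $f:\mathbb F^m\to\mathbb F$ to a random line has degree at most $d$ with probability at least $1-\delta$, then $f$ differs from a polynomial of total degree at most $d$ on at most a $2\delta$ fraction of points (Arora et al., 1998).
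- Every permutation of $\{0,1\}^n$ is a product of $2n-1$ rounds with directions $1,\dots,n,\dots,1$, where a round exchanges the ends of some hypercube edges in its direction (Beneš, 1965).

**Lemma 11** *For every unary $U\in\mathsf{NEXP}$, there are an integer $C\ge2$ and a polynomial-time check with the following properties for $t\ge2$ and $n=t^C$. Each $x\in\{0,1\}^n$ carries a label of $n^{O(1)}$ bits. The check at $x$ reads $x$, its label, and the labels of its neighbours. If $1^t\in U$, some labelling passes everywhere. Otherwise every labelling fails on at least an $n^{-O(1)}$ fraction of points.*

**Proof** We first make every query uniformly distributed, by the standard use of low-degree extensions. Suppose that the verifier makes $q_0$ queries. Choose a field $\mathbb F$ of characteristic 2 and polynomial size at least $\alpha m^3+m+2$. Put $\delta=\min\{\delta_0,1/(8q_0(m+1))\}$.

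The new proof is a function $\mathbb F^m\to\mathbb F$, intended to be the multilinear extension of $\Pi$. The new verifier reads $\lceil1/\delta\rceil$ random lines in full and checks that the degree on each is at most $m$. It answers each old query $z$ by interpolation from the points $z+\lambda w$, for a fresh random $w$ and $m+1$ nonzero values of $\lambda$. Answers outside $\{0,1\}$ are read as 0.

Each query is now uniform, and completeness is preserved. If one line test fails with probability greater than $\delta$, the acceptance probability is below $1/2$. Otherwise, with probability at least $3/4$ all interpolated answers agree with one fixed polynomial. The soundness error is therefore at most $1/2$.

Let the new verifier make $q$ queries, with addresses of $b$ bits. Choose $C$ so that its random string can be padded to $n$ bits, and write $Q_j(x)$ for its $j$-th address on the random string $x$. Write $x=(z,w)$, where $z$ consists of the first $b$ bits.

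The label of $x$ contains a field element $f(x)$. For each $j\le q$, it also contains a *packet*, an address with a value, for each of the $2n$ stages of a routing. The check at $x$ requires the following.

1. The value $f(x)$ is unchanged by flipping any one bit of $w$.
2. Each initial packet at $x$ is $(z,f(x))$.
3. For each $j$ and each round, the two packets on the edge at $x$ in that round's direction are either kept or exchanged.
4. The $j$-th final packet has address $Q_j(x)$, and the verifier accepts the final values on the random string $x$.

If $1^t\in U$, let $f(z,w)$ be the correct proof at $z$. Each address equals $Q_j(x)$ for exactly $2^{n-b}$ strings $x$. Hence a permutation delivers the required packets, and Beneš's theorem supplies the routing.

Now let $1^t\notin U$, and suppose that an $\varepsilon$ fraction of points fail. Let $F(z)$ be the most frequent value of $f(z,\cdot)$. Changing a random $w$ into an independent $w'$ one bit at a time shows that
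$$\Pr[f(z,w)\ne F(z)]\le\Pr[f(z,w)\ne f(z,w')]\le n\varepsilon.$$

Fix $j$. In each round, exchange the ends of those edges on which the labels record an exchange. This defines a permutation, so each of the $2n$ points on the backward trajectory of a uniform $x$ is uniform. With probability at least $1-3n\varepsilon$, all of them pass and the trajectory starts at a point where $f$ agrees with $F$. The final packet at $x$ then has the value $F(Q_j(x))$.

Thus the verifier accepts $F$ with probability at least $1-3nq\varepsilon$. This gives $\varepsilon\ge1/(6nq)$. ■

**Theorem 12** *For every unary $U\in\mathsf{NEXP}$, there are three $\mathbf C^2$ sentences, constants $C,c$, and a polynomial-time computable $\theta$ such that, for $t\ge2$ and $n=t^C$,*
$$\mathsf{Acc}^{\rm det}=\theta(n)\ \text{ if }1^t\in U,\qquad\qquad\mathsf{Acc}^{\rm det}\le\theta(n)-n^{-c}\ \text{ otherwise}.$$

**Proof** *A system on the hypercube.* Convert the check at each $x$ in Lemma 11 into a Cook–Levin formula, with shared variables for the label bits and private auxiliary variables. Apply Lemma 6, using three separate roots for the clauses of each $x$.

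This gives a system $\mathcal T_n$ on $\{0,1\}^n\times[n]^\kappa$ for a constant $\kappa$, with $j$-th roots $(x,(j,\dots,j))$. Its arcs change at most one bit of $x$ and are decidable in space $O(\log n)$. All arcs made for the check at $x$ have their source at $x$.

If $1^t\in U$, then $\mathcal T_n$ has an integral solution. Otherwise, take any integral assignment and read a labelling from its variable vertices. The proof of Lemma 6 works clause by clause. So each point $x$ whose check fails has a violated root constraint or is the source of a violated arc. There are at least $2^n/n^{O(1)}$ such points.

*A definable system of comparable size.* We modify Lemma 7 so that $S$ is verified rather than constructed. A vertex of $\mathcal S_n$ now consists of

- a relation $S$ with all in-degrees and out-degrees at most 1, and exactly one element of in-degree 0;
- a set $\mathit{In}$ closed under $S$-predecessors;
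- an arbitrary unary predicate, which stores $x$ when $S$ is valid;
- a fixed number of singleton predicates, called heads, and a mode.

These conditions are expressible in $\mathbf C^2$. The relation $S$ consists of one path, say with $\ell$ elements, and a permutation of the other elements. The set $\mathit{In}$ is a prefix of the path together with a union of cycles. The sum of $2^{\#\text{cycles}}$ over all permutations of $r$ elements is $(r+1)!$. Hence the number of pairs $(S,\mathit{In})$ is
$$\sum_{\ell=1}^n\frac{n!}{(n-\ell)!}\,(\ell+1)\,(n-\ell+1)!\le(n+1)^3\,n!,$$
and so $|V|\le n^{O(1)}\,2^n\,n!$.

For valid $S$, represent $(x,a)$ in mode $\mathsf{rest}$, with $\mathit{In}=[n]$, with $\kappa$ heads at $a$, and with the other heads on the first element. The $j$-th roots are all vertices in mode $\mathsf{build}_j$ that have $\mathit{In}=\emptyset$ and all heads on the element of in-degree 0. The arcs are as follows.

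1. Within mode $\mathsf{build}_j$, an arc $\to_j$ adds to $\mathit{In}$ one element whose $S$-predecessors were already in $\mathit{In}$.
2. From mode $\mathsf{build}_j$ with $\mathit{In}=[n]$, an arc $\to_j$ leads to the representation of the $j$-th root at $x$.
3. Arcs $\to_i$ simulate a multihead automaton that starts from $(x,a)$, guesses a target tuple and at most one bit to flip, and verifies the arc of $\mathcal T_n$. A final arc makes the flip and enters the representation of the target.

Two-way multihead automata simulate logarithmic space (Hartmanis, 1972), and their steps are definable by the formulas of Lemma 7. Every arc preserves $S$ and changes a bounded number of atoms, so the family is local.

A vertex with $\mathit{In}=[n]$ is reachable from a root only if $S$ is valid. Consequently, the four rules in the proof of Lemma 7 extend any integral solution of $\mathcal T_n$ to one of $\mathcal S_n$. If $1^t\in U$, Lemma 5(a) gives $\mathsf{Acc}^{\rm det}=\theta$.

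If $1^t\notin U$, restrict an integral assignment of $\mathcal S_n$ to each of the $n!$ valid relations $S$. A violated constraint of $\mathcal T_n$ at $x$ forces a violated constraint on its simulating path. The source or root of that constraint stores the same pair $(S,x)$, because $x$ changes only on the last arc. Distinct pairs therefore give distinct violated constraints. Their number is at least $n!\,2^n/n^{O(1)}\ge|V|/n^{O(1)}$, and Lemma 5(b) completes the proof. ■

**Corollary 13** *There are three $\mathbf C^2$ MLNs and constants $c,\varepsilon>0$ such that no deterministic algorithm approximates $\mathsf{Acc}^{\rm det}$ within additive error $n^{-c}/3$ in time $O(2^{n^\varepsilon})$.*

**Proof** Apply Theorem 12 to a unary language in $\mathsf{DTIME}(2^{O(t^2)})$ that is not in $\mathsf{DTIME}(2^{t^2})$, and put $\varepsilon=1/C$. Such an algorithm would decide the language in time $2^{O(t)}$. ■

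## 6. Benchmarking Graph Neural Networks

Corollary 9 rules out an efficient robust version of the exact benchmarking procedure for all two-variable MLNs. The coloured-graph benchmark of Xiong et al. uses quantifier-free formulas, however, and it does extend to the insertion or deletion of an edge.

**Proposition 14** *Fix $k$ MLNs with quantifier-free two-variable formulas. Let the adversary instead choose one pair $a\ne b$ and change any atoms of the forms $P(a,b)$ and $P(b,a)$. Then $\mathsf{Acc}^{\rm rand}$ is domain-liftable, and so is $\mathsf{Acc}^{\rm det}$ if $k=2$.*

**Proof** Call the values of the unary atoms and loops of an element its *cell*. The adversary changes neither cells nor nullary atoms, so the optimization splits over their assignments. The contribution of an assignment depends only on the nullary values and on the number of elements in each cell. There are polynomially many such cases, with multinomial multiplicities.

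Fix one assignment. Orient each pair of elements, first by their cells and then by their indices, and sort the pairs into blocks according to their two cells. Call the values of the atoms between the two elements the *table* of the pair. Each $D_i$ is proportional to a product over pairs of factors that depend only on block and table. Permuting the pairs within blocks therefore preserves both the distributions and the adversary's options.

Robust accuracy is concave in $h$, so averaging an optimal classifier over these permutations keeps it optimal. The averaged classifier depends only on how often each table occurs in each block. There are polynomially many such count vectors, and their probabilities are computable in polynomial time. The adversary moves at most one unit within a block. The linear program of Theorem 3 thus reduces to polynomial size. For $k=2$, the thresholding argument of that theorem applies. ■

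## 7. Conclusion

We have shown that liftability of TV distance and Bayes accuracy need not survive the corruption of one atom. With two classes, exact computation captures unary polynomial space. With three, it reaches deterministic and nondeterministic exponential time, which gives lower bounds without assumptions. As usual for time hierarchy arguments, these bounds concern deterministic algorithms and hold for infinitely many domain sizes.

Our hard instances use existential quantifiers, and the approximation bound needs counting quantifiers and deterministic classifiers. We leave open the complexity at constant additive error, and that of quantifier-free MLNs when the adversary may change node features.
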